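# Splitting sparse additive regression into independent Gaussian problems, up to the limit of consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when sparse additive regression can be split into separate univariate problems. The data are $n$ noisy values of $f^*=\sum_{j=1}^p h_j^*(X_j)$, where the covariates are independent and uniform, at most $s$ components are non-zero, and each has Hölder smoothness $m>1/2$. The minimax lower bound for this model has order $R_n=s\,n^{-2m/(2m+1)}+s\log(p/s)/n$. We construct a polynomial-time randomized map from the sample to $p$ processes. These are jointly close, in total variation, to $p$ *independent* Gaussian white noise observations of $h_1^*,\dots,h_p^*$. Each has precision $n\lambda$, where $\lambda$ can be any number below the Fisher information of the noise. The noise need only be symmetric with finite variance. The map succeeds whenever $R_n\to0$ and $s=o(n^{2m-1})$, provided that $\log p=o(n^{(2m-1)/(4m)})$. Under Gaussian noise, we prove that the first two conditions are also necessary. For $m\ge(1+\sqrt5)/4$, which includes Lipschitz functions, the second condition follows from the first. The model then splits, with arbitrarily small loss of efficiency, exactly when it can be estimated consistently.

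## 1 Introduction

Nonparametric regression with many covariates is feasible only under structural assumptions. A standard one is the *sparse additive model*

$$f^*(x_1,\dots,x_p)=\sum_{j\in S}h_j^*(x_j),\qquad |S|\le s, \tag{1}$$

in which the set $S$ is unknown and $p$ may far exceed the sample size $n$. For independent covariates and components of smoothness $m$, Raskutti, Wainwright and Yu [22] proved a lower bound on the minimax squared error of order

$$R_n:=s\,n^{-\frac{2m}{2m+1}}+\frac{s\log(p/s)}{n}. \tag{2}$$

Corresponding upper bounds for convex programs appear in [19, 23]. The authors of [22] interpret (2) as a decomposition into $s$ univariate estimation problems and a selection problem. Indeed, (2) is the rate one would obtain from a separate, independent experiment on each of the $p$ components.

This paper asks whether the data themselves can be decomposed in this way. If so, any test, selection rule, estimator or confidence set designed for separate experiments can be used in regression with the same error probabilities. Much of the sharp theory of sparse additive functions is developed for separate Gaussian experiments (e.g., [9, 11]). The difficulty is that all components share the same $n$ responses, so each acts as non-Gaussian noise for the others.

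Past work gives partial answers. Univariate regression is asymptotically equivalent to Gaussian white noise when $m>1/2$ [5, 7]. A single additive component can be estimated as well as if the others were known, both in fixed dimension [15] and in sparse models with $s$ below $\sqrt n$ [13]. The closest work is that of Jirak, Meister and Rohde [18]. They prove that additive regression is asymptotically equivalent to a white noise model, which splits into univariate parts when the covariates are pairwise independent. For Lipschitz components, their result allows a total of $n^\alpha$ covariates with $\alpha<1/23$. Consistent estimation, however, remains possible up to $s=o(n^{2/3})$ and with $p\gg n$.

Our main result closes this gap in the direction needed to transfer procedures to regression. After giving up an arbitrarily small fraction of the precision, one can simulate all $p$ separate experiments from the regression sample. For Lipschitz components and $\log p=o(n^{1/4})$, this is possible if and only if $s=o(n^{2/3})$. The construction also applies to non-Gaussian noise, for which the best precision is given by the Fisher information. The proof rests on a local bound that has no dimension factor in front of the error of a pilot estimator.

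Section 2 sets up the problem. Section 3 states the results and compares them with earlier work. Section 4 contains the proofs, and Section 5 discusses what remains open.

## 2 Background and problem formulation

We observe i.i.d. pairs $(X^{(i)},y^{(i)})$ with

$$y^{(i)}=f^*(X^{(i)})+w^{(i)},\qquad i=1,\dots,n. \tag{3}$$

Here $X^{(i)}$ is uniform on $[0,1]^p$, and $w^{(i)}$ is independent noise with law $\nu$. We write $\mathbb P_{f^*,\nu}$ for the law of the sample.

Let $r=\lceil m\rceil-1$. The class $\mathcal H$ consists of the functions on $[0,1]$ that satisfy $\int h=0$ and

$$\max_{k\le r}\|h^{(k)}\|_\infty+\sup_{x\ne x'}\frac{|h^{(r)}(x)-h^{(r)}(x')|}{|x-x'|^{m-r}}\le1 .$$

As in [22], $\mathcal F_0(s)$ denotes the functions (1) with components in $\mathcal H$. The integers $1\le s\le p$ may depend on $n$.

### 2.1 Norms and divergences

For an additive function $g=\sum_jg_j(x_j)$ with centered components, independence gives $\|g\|_2^2=\sum_j\|g_j\|_2^2$. We write $D(\cdot\|\cdot)$ for Kullback-Leibler divergence and $\mathrm{TV}$ for total variation distance. We use the standard bounds $2\,\mathrm{TV}^2\le D\le\log(1+\chi^2)$.

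For a dyadic interval $I\subseteq[0,1]$ with left and right halves $I_+$ and $I_-$, put

$$\bar u_I=\frac1{|I|}\int_Iu,\qquad \Delta_Iu=\frac1{|I|}\Big(\int_{I_+}u-\int_{I_-}u\Big).$$

The Haar coefficients of $u$ are $|I|^{1/2}\Delta_Iu$, so that

$$\sum_I|I|(\Delta_Iu)^2\le\|u\|_2^2. \tag{4}$$

Let $E_ku$ equal $\bar u_I$ on each dyadic interval $I$ of length $2^{-k}$. For $J\le\infty$, we measure roughness by

$$\Omega_{n,J}(u):=\sum_{0\le k<J}\min\{n,\,4^k/n\}\,\|u-E_ku\|_2^2 .$$

If $4^J\le n$, then $\Omega_{n,J}(u)\le\|u\|_2^2$ for every $u$.

### 2.2 The split experiment

In the *split experiment* with precision $n\lambda$, one observes

$$dZ_j(t)=h_j^*(t)\,dt+(n\lambda)^{-1/2}\,dW_j(t),\qquad t\in[0,1],\quad j=1,\dots,p, \tag{5}$$

where $W_1,\dots,W_p$ are independent Brownian motions. Its law is denoted by $\mathbb Q_{f^*,\lambda}$. We write $\mathrm{TV}_J$ for total variation distance after restricting all $p$ paths to the grid of mesh $2^{-J}$, and set $\mathrm{TV}_\infty=\mathrm{TV}$.

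**Definition 1** (Deficiency). For a family $\mathcal N$ of noise laws, let

$$\delta_n(\lambda,\mathcal N):=\inf_{\mathsf K}\ \sup_{f^*\in\mathcal F_0(s),\ \nu\in\mathcal N}\mathrm{TV}\big(\mathsf K\mathbb P_{f^*,\nu},\,\mathbb Q_{f^*,\lambda}\big),$$

where $\mathsf K$ ranges over Markov kernels, that is, randomized maps of the sample.

### 2.3 Fisher information

Following Huber [16], define

$$\mathcal I(\nu):=\sup_{\psi\in C_c^\infty(\mathbb R)}\int(2\psi'-\psi^2)\,d\nu. \tag{6}$$

This is the usual Fisher information for location when $\nu$ has an absolutely continuous density, and it is $+\infty$ otherwise. It is weakly lower semicontinuous, and it is at least the reciprocal of the variance.

**Assumption 1.** The family $\mathcal N$ is weakly compact. Each $\nu\in\mathcal N$ is symmetric about zero, has variance at most $\sigma^2$, and satisfies $\mathcal I(\nu)>\lambda>0$.

The assumption holds in the following examples.

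(i) Gaussian noise $N(0,\sigma^2)$, with any $\lambda<\sigma^{-2}$.

(ii) The family of *all* symmetric laws with variance at most $\sigma^2$, with any $\lambda<\sigma^{-2}$.

(iii) A single symmetric law of finite variance, with any $\lambda<\mathcal I(\nu)$. For uniform or discrete noise, $\lambda$ is arbitrary.

Constants $c,C>0$ may change from line to line. They may depend on $m,\sigma,\lambda$ and $\mathcal N$, but not on $n,p,s$ or $f^*$.

## 3 Main results and some consequences

We begin with the simulation theorem, and then show that its conditions on the sparsity and the precision are sharp.

**Theorem 1.** *Let $m>1/2$, and suppose that Assumption 1 holds, that $R_n\to0$, and that*

$$\log p=o\big(n^{(2m-1)/(4m)}\big). \tag{7}$$

*There is a polynomial-time kernel $\mathsf K$, which does not depend on $s$, such that for all large $n$, all $f^*\in\mathcal F_0(s)$ and all $\nu\in\mathcal N$,*

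$$\mathrm{TV}\big(\mathsf K\mathbb P_{f^*,\nu},\mathbb Q_{f^*,\lambda}\big)\le C\sqrt{R_n+s\,n^{1-2m}}, \tag{8}$$

$$\mathrm{TV}_J\big(\mathsf K\mathbb P_{f^*,\nu},\mathbb Q_{f^*,\lambda}\big)\le C\sqrt{R_n}\qquad\text{whenever }4^J\le n. \tag{9}$$

Running time counts real arithmetic operations and draws from standard univariate distributions. The kernel computes $O(n)$ values of each path, which are joined by independent Brownian bridges.

**Theorem 2.** *Let $m>0$, with no restriction on $p$.*

*(a) Let $\nu=N(0,\sigma^2)$. If $\delta_n(\lambda,\{\nu\})\to0$ for every $\lambda<\sigma^{-2}$, then $R_n\to0$ and $s\,n^{1-2m}\to0$.*

*(b) For any law $\nu$ and any $\lambda>\mathcal I(\nu)$, we have $\liminf_n\delta_n(\lambda,\{\nu\})>0$.*

Since $2m-1\ge2m/(2m+1)$ exactly when $m\ge(1+\sqrt5)/4$, the two theorems give the following characterization.

**Corollary 1.** *Let $m>1/2$ and $\nu=N(0,\sigma^2)$, and assume (7). Then*

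$$\delta_n(\lambda,\{\nu\})\to0\ \text{ for every }\lambda<\sigma^{-2}\quad\Longleftrightarrow\quad R_n\to0\ \text{ and }\ s=o(n^{2m-1}).$$

*If $m\ge(1+\sqrt5)/4$, the right-hand side reduces to $R_n\to0$.*

Theorem 1 is derived from a local result that assumes neither sparsity nor smoothness. It applies to any univariate class for which a suitable pilot estimator exists.

**Proposition 1.** *Under Assumption 1, for all $n$ and $p$ there is a polynomial-time kernel $\mathsf K_0$ with the following property. If $g=\sum_jg_j(x_j)$ has centered components with $\max_j\|g_j\|_\infty\le n^{-1/4}$, then for all $\nu\in\mathcal N$ and $J\le\infty$,*

$$\mathrm{TV}_J\big(\mathsf K_0\mathbb P_{g,\nu},\mathbb Q_{g,\lambda}\big)\le C\Big(\|g\|_2^2+\sum_j\Omega_{n,J}(g_j)\Big)^{1/2}+Ce^{-cn}. \tag{10}$$

### 3.1 Some consequences

In the first two remarks, we assume that the right-hand side of (8) tends to zero.

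*Transfer of procedures:* Take any procedure for (5) and any loss with values in $[0,1]$. Composing the procedure with $\mathsf K$ gives a regression procedure whose risk differs by $o(1)$, uniformly in $f^*$ and $\nu$. Thus detection and selection guarantees proved in white noise, such as those of [9, 11], hold in regression at noise level $(n\lambda)^{-1/2}$ for signals in $\mathcal F_0(s)$.

*Joint inference on all components:* For any orthonormal system $(e_k)$, the entire array

$$\sqrt{n\lambda}\,\Big(\int e_k\,dZ_j-\int e_kh_j^*\Big),\qquad j\le p,\quad k\ge1,$$

is within $o(1)$ in total variation of an i.i.d. standard normal array. For example, apply the Benjamini-Hochberg rule [2] at level $q$ to $p$ componentwise chi-square tests. Its false discovery rate is at most $q+o(1)$, and its power is that attained in (5), up to $o(1)$.

*Effect of smoothness:* When $1/2<m<(1+\sqrt5)/4$, there are sparsity levels at which estimation is consistent but the full paths cannot be simulated. By (9), the obstruction lies at scales finer than $n^{-1/2}$. These are much finer than the optimal bandwidth $n^{-1/(2m+1)}$.

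*Effect of the noise:* For a single noise law, the supremum of the attainable values of $\lambda$ is exactly $\mathcal I(\nu)$. No regularity of the noise density is needed. In the univariate case, Grama and Nussbaum [12] treat known regular densities, and Cai and Zhou [10] treat unknown symmetric noise through local medians. Adaptation to symmetric noise for one location parameter goes back to Stone [24].

*Comparison to existing results:* The argument in [18] replaces an empirical Gram matrix by its expectation. It requires the squared pilot error, multiplied by the dimension of an approximating space, to vanish. Bound (10) has no such factor. For Lipschitz components, this takes the range from fewer than $n^{1/23}$ covariates to $s=o(n^{2/3})$ active covariates among $\exp(o(n^{1/4}))$. Unlike [13], we obtain the joint law for all components. On the other hand, both papers allow dependent covariates, and [18] proves simulation in both directions with no loss of precision. We make neither claim.

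## 4 Proofs

The kernel $\mathsf K_0$ replaces each response by one of finitely many random labels. Within each label class, it shuffles every column of the design separately. Section 4.1 shows that this makes the columns nearly independent. Each column is then a univariate sample whose density carries information about $g_j$, and Section 4.2 converts such a sample into Gaussian variables. That conversion is exact for the uniform density, so inactive columns contribute no error. Section 4.3 constructs weights that combine the label classes efficiently and cancel the quadratic part of the response to $g_j$. Sections 4.4 and 4.5 prove Proposition 1 and Theorem 1, and Section 4.6 proves Theorem 2.

### 4.1 Bounding the dependence between columns

The first lemma bounds the dependence left in $N$ shuffled rows by that in a single row. Its second-moment calculation is due to Bai and Hsing [1]; see also [17].

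**Lemma 1.** *Let an $N\times p$ array have i.i.d. rows, whose density on $[0,1]^p$ is bounded above and away from zero and has marginals $q_1,\dots,q_p$. Let $\chi_j^2$ be the chi-square divergence of the law of a row from the product of the laws of $X_j$ and $X_{-j}$, and suppose that $\chi_j^2\le1/2$ for all $j$. If $P$ is the law of the array after independent uniform permutations of the entries in each column, then*

$$D\Big(P\,\Big\|\,\bigotimes_jq_j^{\otimes N}\Big)\le2\sum_j\chi_j^2 .$$

*Proof.* By the chain rule, the divergence is the sum over $j$ of the mutual information between shuffled column $j$ and the preceding shuffled columns. By data processing, the $j$th term is at most the mutual information between shuffled column $j$ and all the other columns left unshuffled.

Let $\Lambda(u,v)$ be the density of $(X_j,X_{-j})$ with respect to the product of its two marginals. The likelihood ratio for the last mutual information is

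$$\frac1{N!}\sum_\tau\prod_{i=1}^N\Lambda(U_{\tau(i)},V_i),$$

where $\tau$ ranges over permutations. View $\Lambda$ as an integral operator and put $T=\Lambda\Lambda^*$. Integrating first over the $V_i$ and then over the $U_i$ shows that the second moment of this ratio under the product law is

$$\mathbb E_\tau\prod_{\text{cycles }\gamma\text{ of }\tau}\operatorname{tr}T^{|\gamma|},$$

with $\tau$ uniform. The operator $T$ has eigenvalue $1$ on constants. Its other eigenvalues are non-negative and sum to $x:=\chi_j^2$. Hence $\operatorname{tr}T^k\le1+x^k$.

Now $\prod_\gamma(1+x^{|\gamma|})=\sum_{A:\,\tau(A)=A}x^{|A|}$, and a uniform permutation has on average one invariant set of each size $0,\dots,N$. The second moment is therefore at most $(1-x)^{-1}$. So the mutual information is at most $-\log(1-x)\le2x$. ∎

### 4.2 Bounding the cost of Gaussian approximation

We need a central limit theorem whose error vanishes when the summands are Gaussian. For the general theory of chi-square limit theorems, see [3]. Let $\phi$ be the standard normal density.

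**Lemma 2.** *Let $\xi_1,\dots,\xi_M$ be i.i.d. with mean zero and density $(1+u)\phi$, where $\epsilon:=\|u\|_{L^2(\phi)}\le1/(2e)$. The law $P_M$ of $M^{-1/2}\sum_i\xi_i$ satisfies*

$$\chi^2\big(P_M\|N(0,1)\big)^{1/2}\le|\mathbb E\xi_1^2-1|+\epsilon M^{-1/2}+2(e\epsilon)^2 .$$

*Proof.* Let $G_1,\dots,G_M$ be independent standard normal variables, and put $\bar G_k=k^{-1/2}\sum_{i\le k}G_i$. The likelihood ratio of $P_M$, minus one, equals

$$\sum_{k=1}^M\binom Mk\,\mathbb E\big[u(G_1)\cdots u(G_k)\mid\bar G_M\big]. \tag{11}$$

The orthonormal Hermite polynomials satisfy $\mathbb E[H_d(\bar G_M)\mid G_1,\dots,G_k]=(k/M)^{d/2}H_d(\bar G_k)$. Suppose that $F(G_1,\dots,G_k)$ is orthogonal to all polynomials of degree below $d$. Then Bessel's inequality gives

$$\|\mathbb E[F\mid\bar G_M]\|_2\le(k/M)^{d/2}\|F\|_2 .$$

The expansion of $u$ starts in degree two, so that of $u(G_1)\cdots u(G_k)$ starts in degree $2k$. The $k$th term of (11) thus has norm at most $\binom Mk(k/M)^k\epsilon^k\le(e\epsilon)^k$. These bounds sum to at most $2(e\epsilon)^2$ over $k\ge2$. For $k=1$, degree two contributes $|\mathbb E\xi_1^2-1|/\sqrt2$, and the higher degrees contribute at most $M\cdot M^{-3/2}\epsilon$. ∎

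The next lemma uses the dyadic splitting and quantile coupling of Brown, Carter, Low and Zhang [6]. We apply the coupling to blocks of fixed size and then average. For $M$ blocks of signs with mean $\theta$, this makes the leading error $\theta^2/M$ instead of $\theta^2$.

**Lemma 3.** *Fix $\eta\in(0,1/6)$, and let $c,C$ denote constants depending only on $\eta$. For each $N$ there is a kernel that maps $N$ i.i.d. points from a density $q$ on $[0,1]$ to variables $V_I$, indexed by dyadic intervals, with the following property. Put $\theta_I=\Delta_Iq/\bar q_I$. If $\|q-1\|_\infty\le c$, then for every $J\le\infty$, the divergence of the law of $(V_I)_{|I|>2^{-J}}$ from*

$$\bigotimes_{|I|>2^{-J}}N\Big(|I|^{1/2}\theta_I,\ \frac1{(1-4\eta)N}\Big)$$

*is at most $C\big(\Omega_{N,J}(q)+N\|q-1\|_\infty^4\|q-1\|_2^2\big)$.*

*Proof.* *Step 1: from signs to Gaussians.* Let $S(z)$ be the $\Phi(z)$-quantile of a sum of $b$ fair signs, where $\Phi$ is the standard normal distribution function. The function $S$ is odd almost everywhere. Put $\kappa=\int zS(z)\phi(z)\,dz$. The central limit theorem and equality of second moments give $S(z)/\sqrt b\to z$ in $L^2(\phi)$. We may therefore fix $b$ with $\kappa^2\ge(1-\eta)b$.

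Given $b$ signs, draw a standard normal variable $\xi$ conditioned on $S(\xi)$ being their sum. If the signs are i.i.d. with mean $\theta$, then $\xi$ has density $\phi\Lambda_\theta$, where

$$\Lambda_\theta(z)=(1+\theta)^{(b+S(z))/2}(1-\theta)^{(b-S(z))/2}=1+\theta S(z)+O(\theta^2).$$

This is a polynomial in $\theta$ with bounded coefficients, and $\Lambda_{-\theta}(z)=\Lambda_\theta(-z)$. Hence

$$a:=\mathbb E\xi=\kappa\theta+O(|\theta|^3),\qquad\operatorname{Var}\xi=1+O(\theta^2).$$

The density of $\xi-a$ relative to $\phi$ is $e^{-az-a^2/2}\Lambda_\theta(z+a)$, which is within $C|\theta|$ of $1$ in $L^2(\phi)$.

Let $T=M^{-1/2}\sum_{i\le M}\xi_i$ be formed from $M$ independent blocks. Its divergence from $N(t,1)$ equals its divergence from $N(\mathbb ET,1)$ plus $(\mathbb ET-t)^2/2$. For small $|\theta|$, Lemma 2 therefore gives

$$D\big(T\,\|\,N(\sqrt M\kappa\theta,1)\big)\le C\Big(\theta^4+\frac{\theta^2}M+M\theta^6\Big)\le C\Big(\frac{\theta^2}M+M\theta^6\Big). \tag{12}$$

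*Step 2: the dyadic tree.* Set $M_I=\lfloor(1-2\eta)N|I|/b\rfloor$. Call $I$ *usable* if $N|I|\ge b/\eta$ and $I$ contains at least $bM_I$ sample points. In that case $\kappa^2M_I\ge(1-4\eta)N|I|$.

For usable $I$, take its first $bM_I$ points in sample order, and give each the sign of the half of $I$ that contains it. Form $T$ as in Step 1, and let $V_I$ be $|I|^{1/2}T/(\kappa\sqrt{M_I})$ plus independent centered Gaussian noise of variance

$$\frac1{(1-4\eta)N}-\frac{|I|}{\kappa^2M_I}\ge0 .$$

For all other $I$, draw $V_I$ from the centered Gaussian law with the target variance.

Condition on which interval of length $2^{-k}$ contains each point, and on all outputs from longer intervals. This determines which intervals of length $2^{-k}$ are usable. The signs in these intervals are conditionally independent, with mean $\theta_I$ in $I$. A usable interval therefore contributes conditional divergence at most (12), and any other interval contributes at most $N|I|\theta_I^2/2$.

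We may assume that $q\ge1-\eta$. If $N|I|\ge b/\eta$, the Chernoff bound then shows that $I$ is unusable with probability at most $e^{-cN|I|}$. By the chain rule and convexity, the total divergence is at most

$$C\sum_{|I|>2^{-J}}\Big[\min\Big\{N|I|,\frac1{N|I|}\Big\}\theta_I^2+N|I|\theta_I^6\Big].$$

For $J=\infty$, this follows by taking the limit over finite $J$. Finally, $|\theta_I|\le2|\Delta_Iq|\le2\|q-1\|_\infty$ and

$$\sum_{|I|=2^{-k}}(\Delta_Iq)^2\le2^k\|q-E_kq\|_2^2 .$$

These bounds and (4), applied to $q-1$, prove the claim. ∎

### 4.3 Choosing labels and weights

A *label system* consists of functions $a_1,\dots,a_L:\mathbb R\to[c_0,1]$, with $c_0>0$, that sum to one and have four bounded continuous derivatives. For a probability measure $\mu$, let $v(\mu)$ be the vector of the integrals $\int a_\ell^{(k)}d\mu$ for $\ell\le L$ and $k=0,1,2$. Define

$$\pi_\ell(\mu)=\int a_\ell\,d\mu,\qquad\alpha_\ell(\mu)=\frac{\int a_\ell'\,d\mu}{\pi_\ell(\mu)},\qquad\beta_\ell(\mu)=\frac{\int a_\ell''\,d\mu}{2\pi_\ell(\mu)} .$$

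These are bounded Lipschitz functions of $v(\mu)$.

**Lemma 4.** *Under Assumption 1, there are a label system and constants $r_0>0$ and $\eta\in(0,1/6)$ with the following property. Whenever $|v(\mu)-v(\nu)|\le r_0$ for some $\nu\in\mathcal N$, there are weights $\gamma_1,\dots,\gamma_L$ such that, with all coefficients evaluated at $\mu$,*

$$\sum_\ell\gamma_\ell\alpha_\ell=1,\qquad\sum_\ell\gamma_\ell\beta_\ell=\sum_\ell\gamma_\ell\alpha_\ell^2=0,\qquad\sum_\ell\frac{\gamma_\ell^2}{\pi_\ell}\le\frac{1-6\eta}\lambda. \tag{13}$$

*Proof.* Let $B$ be the centered cardinal B-spline of degree five. Take the functions $B(y/\epsilon-k)$ for integers $|k|\le\epsilon^{-2}$, together with one minus their sum. Replace each of these $L$ functions $a$ by $(1-\epsilon)a+\epsilon/L$. This gives a label system with an involution $\ell\mapsto\ell^*$ such that $a_{\ell^*}(y)=a_\ell(-y)$.

Given $\psi\in C_c^\infty$, let $t_\ell=\psi(k\epsilon)$ for the label indexed by $k$, and $t_\ell=0$ for the remaining label. Derivatives of a spline series are lower-degree spline series in the difference quotients of its coefficients. Thus, as $\epsilon\to0$, the function $\sum t_\ell a_\ell$ and its first two derivatives converge uniformly to those of $\psi$. Likewise, $\sum t_\ell^2a_\ell\to\psi^2$ uniformly. Moreover,

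$$\mathcal I_a(\nu):=\sum_\ell\pi_\ell\alpha_\ell^2\ \ge\ \int\Big[2\Big(\sum_\ell t_\ell a_\ell\Big)'-\sum_\ell t_\ell^2a_\ell\Big]d\nu,$$

$$2\sum_\ell t_\ell\pi_\ell\beta_\ell=\int\Big(\sum_\ell t_\ell a_\ell\Big)''d\nu .$$

For each $\nu\in\mathcal N$, some $\psi$ makes the integral in (6) exceed $\lambda$. Some $\psi$ also has $\int\psi''d\nu\ne0$, since a probability measure on $\mathbb R$ cannot have vanishing second distributional derivative. Both conditions are open in $\nu$. By compactness, finitely many test functions serve all of $\mathcal N$ with a uniform margin. We can therefore fix $\epsilon$ so that $\min_{\mathcal N}\mathcal I_a>\lambda$ and $\beta(\nu)\ne0$ for all $\nu\in\mathcal N$.

By symmetry of $\nu$, the vector $\alpha$ is odd under the involution, while $\pi$, $\beta$ and $\alpha^2$ are even. Hence $\gamma_\ell=\pi_\ell\alpha_\ell/\mathcal I_a(\nu)$ satisfies the three equations in (13), and $\sum\gamma_\ell^2/\pi_\ell=1/\mathcal I_a(\nu)$.

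The vectors $\alpha,\beta,\alpha^2$ are linearly independent. Indeed, parity separates $\alpha$ from the other two, and we have $\sum\pi_\ell\beta_\ell=0<\sum\pi_\ell\alpha_\ell^2$ and $\beta\ne0$. The minimum of $\sum\gamma_\ell^2/\pi_\ell$ under the three equations is therefore continuous in $v$ near the compact set $v(\mathcal N)$. On that set it is strictly below $1/\lambda$, which proves the lemma. ∎

### 4.4 Proof of Proposition 1

Take the label system and $\eta$ from Lemma 4. The kernel $\mathsf K_0$ has four steps.

1. Let $\hat\mu$ be the empirical law of the first $\lfloor\eta n\rfloor$ responses. Find weights $\gamma_\ell$ satisfying (13) at $\hat\mu$, by minimizing $\sum\gamma_\ell^2/\pi_\ell(\hat\mu)$.

2. Independently give each remaining row the label $\ell$ with probability $a_\ell(y^{(i)})$. Let $N_\ell$ be the size of class $\ell$. Check that $N_\ell\ge(1-2\eta)n\pi_\ell(\hat\mu)$ for all $\ell$.

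3. Within each class, permute the entries of each column independently and uniformly. Apply Lemma 3 to column $j$ of class $\ell$, obtaining variables $V_{j\ell I}$.

4. Let the Haar coefficient of $dZ_j$ on $I$ be $\sum_\ell\gamma_\ell V_{j\ell I}$ plus independent centered Gaussian noise of variance
$$\frac1{n\lambda}-\sum_\ell\frac{\gamma_\ell^2}{(1-4\eta)N_\ell}.$$
This is non-negative by (13) and the check in Step 2. Draw $Z_j(1)$ independently from $N(0,1/(n\lambda))$, and recover the path from its integrated Haar series.

If Step 1 or the check in Step 2 fails, output pure noise. Only $O(n)$ coefficients per column use the covariates.

We may assume that $n$ is large and $\|g\|_2$ is small, since otherwise (10) is trivial. Let $\mu$ be the law of $y$. Then $|v(\mu)-v(\nu)|\le C\|g\|_2\le r_0/2$. By Hoeffding's inequality, Steps 1 and 2 succeed with probability at least $1-Ce^{-cn}$. We condition on $\hat\mu$ and on the labels, and assume success, so that $cn\le N_\ell\le n$.

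*Independence of the columns.* The classes are now independent. The covariate rows in class $\ell$ are i.i.d. with density proportional to $A_\ell(g(x))$, where $A_\ell(t)=\int a_\ell(t+w)\,d\nu(w)$ is Lipschitz and takes values in $[c_0,1]$.

The conditional density of $X_j$ at $x$, given $X_{-j}$, thus differs from $1$ by at most $C(|g_j(x)|+\|g_j\|_1)$. The same holds for the marginal density $q_{j\ell}$, which is at least $c_0$. Hence $\chi_j^2\le C\|g_j\|_2^2\le1/2$. By Lemma 1, we may replace the shuffled columns by independent i.i.d. samples from the densities $q_{j\ell}$, at a cost of $C\|g\|_2$ in total variation.

*Gaussian approximation.* Let $\mu_j$ be the law of $y-g_j(X_j)$. Then $q_{j\ell}$ is proportional to $F_{j\ell}\circ g_j$, where

$$F_{j\ell}(t)=\frac{\int a_\ell(t+u)\,d\mu_j(u)}{\pi_\ell(\mu_j)}=1+\alpha_\ell(\mu_j)\,t+\beta_\ell(\mu_j)\,t^2+O(|t|^3). \tag{14}$$

Since $F_{j\ell}$ is Lipschitz and bounded below,

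$$\|q_{j\ell}-1\|_\infty\le Cn^{-1/4},\qquad\|q_{j\ell}-1\|_2\le C\|g_j\|_2,\qquad\|q_{j\ell}-E_kq_{j\ell}\|_2\le C\|g_j-E_kg_j\|_2 .$$

Write $\theta_{j\ell I}$ for the ratio $\theta_I$ associated with $q_{j\ell}$. Lemma 3 lets us replace the $V_{j\ell I}$ with $|I|>2^{-J}$ by independent Gaussian variables with means $|I|^{1/2}\theta_{j\ell I}$. The total divergence is at most

$$C\sum_j\big(\Omega_{n,J}(g_j)+\|g_j\|_2^2\big).$$

The output coefficients are then independent and Gaussian, with variance exactly $1/(n\lambda)$.

*The means.* Fix $j$ and $\ell$, and abbreviate the coefficients in (14) by $\alpha$ and $\beta$. Write $F_{j\ell}\circ g_j=1+\alpha g_j+\beta g_j^2+\rho$, where $|\rho|\le Cn^{-1/2}|g_j|$. The reciprocal of the average of this function over $I$ is $1-\alpha\bar g_{j,I}+O(n^{-1/2})$. The normalizing constant of $q_{j\ell}$ cancels in the ratio $\theta_{j\ell I}$, so

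$$\theta_{j\ell I}=\alpha\,\Delta_Ig_j+\beta\,\Delta_I(g_j^2)-\alpha^2\,\bar g_{j,I}\,\Delta_Ig_j+r_{j\ell I}, \tag{15}$$

where

$$|r_{j\ell I}|\le C\big(n^{-1/2}|\Delta_Ig_j|+n^{-1/4}|\Delta_I(g_j^2)|+|\Delta_I\rho|\big).$$

By (4), we have $\sum_I|I|\,r_{j\ell I}^2\le C\|g_j\|_2^2/n$.

In the original model, $g_j(X_j)$ is centered and independent of $y-g_j(X_j)$. Taylor's formula therefore gives $|v(\mu_j)-v(\mu)|\le C\|g_j\|_2^2\le Cn^{-1/2}$. Put $\zeta=|v(\hat\mu)-v(\mu)|+n^{-1/2}$. The three equations in (13) then hold at every $\mu_j$ with error at most $C\zeta$. Multiply (15) by $\gamma_\ell$, sum over $\ell$, and use (4) again to obtain

$$n\lambda\sum_j\sum_I|I|\Big(\sum_\ell\gamma_\ell\theta_{j\ell I}-\Delta_Ig_j\Big)^2\le Cn\zeta^2\|g\|_2^2 .$$

The left-hand side bounds twice the divergence between the Gaussian output and the target.

Adding the three total variation errors and averaging, with $\mathbb E[n\zeta^2]\le C$, proves (10). Here we use that a path on the grid of mesh $2^{-J}$ is determined by its endpoint and its coefficients with $|I|>2^{-J}$. ∎

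### 4.5 Localization and proof of Theorem 1

As in Nussbaum [21], we localize with an estimator computed from part of the sample. We use the following theorem of Hopkins [14]. Given $N$ i.i.d. vectors with covariance $\Sigma$ and a number $1\le t\le cN$, there is a polynomial-time estimator of their mean whose Euclidean error is at most

$$C\sqrt{(\operatorname{tr}\Sigma+t\|\Sigma\|_{\mathrm{op}})/N} \tag{16}$$

with probability at least $1-e^{-t}$.

**Lemma 5.** *Under the conditions of Theorem 1, any fixed fraction of the sample yields a polynomial-time estimator $\hat f=\sum_j\hat h_j$ with centered components and the following property. With probability at least $1-C\sqrt{R_n}$, the residuals $g_j=h_j^*-\hat h_j$ vanish whenever $h_j^*=0$, and for all $j$:*

*(i) $\|g_j\|_2^2\le CR_n/s$;*

*(ii) $\|g_j\|_\infty\le C(\log(pn)/n)^{m/(2m+1)}$;*

*(iii) $\Omega_{n,\infty}(g_j)\le C(n^{1-2m}+n^{-2m/(2m+1)})$.*

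*Proof.* Let $\mathcal V_k$ consist of the functions that are polynomials of degree at most $r$ on each dyadic interval of length $2^{-k}$, and let $\mathcal V_{-1}$ be the constants. Choose orthonormal bases $(e_{k,i})_i$ of $\mathcal V_k\ominus\mathcal V_{k-1}$, obtained for $k\ge1$ by dilating and translating the basis at level one. Then $\sum_i|e_{k,i}(x)|\le C2^{k/2}$. By Taylor's formula, every $h\in\mathcal H$ lies in the box

$$\mathcal B=\Big\{\sum_{k\ge0,\,i}u_{k,i}\,e_{k,i}\ :\ |u_{k,i}|\le C_02^{-k(m+1/2)}\Big\}$$

for a constant $C_0$. Functions in $\mathcal B$ are centered and uniformly bounded.

Choose $K=2^{k_0}\asymp n^{1/(2m+1)}$, and put $t=3\log(pn)$. Let $\mathbf e(x)$ be the vector of basis functions with $0\le k\le k_0$, and let $\Pi$ be the projection onto their span, applied componentwise. We have $|\mathbf e(x)|^2\le CK$, and $\|h-\Pi h\|_\infty\le CK^{-m}$ for $h\in\mathcal B$. For large $n$, the assumptions give

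$$s\le n,\qquad s(K+t)/n\le CR_n,\qquad Kt\le n .$$

Split the available observations into two parts of size $N\asymp n$.

*First stage.* Let $\mathbb P_N$ denote averaging over the first part. Choose $\tilde f=\sum_j\tilde h_j$ to minimize $\sum_j\|\tilde h_j\|_2$, up to additive error one, subject to

$$\tilde h_j\in\Pi\mathcal B\ \text{ for all }j,\qquad\mathbb P_N|y-\tilde f|\le\sigma+1 .$$

This is a second-order cone program. By Chebyshev's inequality, $\Pi f^*$ is feasible with probability at least $1-C/n$. On that event, $u=\tilde f-\Pi f^*$ satisfies

$$\mathbb P_N|u|\le2\sigma+2,\qquad\sum_{j\notin S}\|u_j\|_2\le\sum_{j\in S}\|u_j\|_2+1 .$$

Suppose that $\|u\|_2\ge1$. Then $\sum_j\|u_j\|_2\le3\sqrt s\,\|u\|_2$. Independence and boundedness of the components give $\|u\|_4^4\le3\|u\|_2^4+C\|u\|_2^2$. By Hölder's inequality, $\|u\|_1\ge\|u\|_2^3/\|u\|_4^2\ge c_1\|u\|_2$.

Let $\Gamma$ be the supremum of $\big|\mathbb P_N|z|-\|z\|_1\big|$ over additive functions $z$ with components in the range of $\Pi$ and $\sum_j\|z_j\|_2\le3\sqrt s$. Symmetrization and contraction, with independent signs $\varepsilon_i$, give

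$$\mathbb E\Gamma\le12\sqrt s\ \mathbb E\max_j\Big|\frac1N\sum_i\varepsilon_i\,\mathbf e(X_j^{(i)})\Big| .$$

The summands have identity covariance and norm at most $C\sqrt K$. By Bousquet's inequality [4], each norm on the right exceeds $C(\sqrt{(K+x)/N}+\sqrt K\,x/N)$ with probability at most $e^{-x}$. A union bound and integration give $\mathbb E\Gamma\le C\sqrt{R_n}$.

Thus $\Gamma\le c_1/2$ with probability at least $1-C\sqrt{R_n}$. On this event, $\|u\|_2\ge1$ implies $c_1\|u\|_2/2\le\mathbb P_N|u|\le2\sigma+2$. In either case, $\|\tilde f-f^*\|_2\le C$.

*Second stage.* Condition on such an $\tilde f$. For each $j$, the vector

$$\Big(y-\sum_{j'\ne j}\tilde h_{j'}(X_{j'})\Big)\,\mathbf e(X_j)$$

has the coefficients of $\Pi h_j^*$ as its mean. Its covariance has operator norm at most $C$, because the scalar factor has bounded second moment given $X_j$.

Using the second part of the data, apply (16) to this vector, and separately to each of its coordinates. This gives a ball of radius $C\sqrt{(K+t)/n}$ and a cube of half-width $C\sqrt{t/n}$. With probability at least $1-1/n$, both contain the coefficients of $\Pi h_j^*$ for every $j$.

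Let $\mathcal C_j$ be the intersection of the ball, the cube and $\Pi\mathcal B$. Set $\hat h_j=0$ if $\mathcal C_j$ contains zero or is empty. Otherwise take a point of $\mathcal C_j$, found by projecting the center of the ball onto the intersection of the two boxes.

Null components are now estimated by zero. Moreover, $\|g_j\|_2^2\le C(K+t)/n+CK^{-2m}$, which gives (i). For (ii),

$$\|g_j\|_\infty\le C\sum_{k\le k_0}2^{k/2}\min\big\{\sqrt{t/n},\,2^{-k(m+1/2)}\big\}+CK^{-m}\le C(t/n)^{m/(2m+1)} .$$

For (iii), note that $g_j\in2\mathcal B$. Its part at level $k'$ is bounded by $C2^{-k'm}$ and has derivative at most $C2^{k'(1-m)}$ on each polynomial piece. With $m'=\min\{m,\frac12+\frac m{2m+1}\}<1$, it follows that

$$\|g_j-E_kg_j\|_\infty\le C\sum_{k'}2^{-k'm}\min\{1,2^{k'-k}\}\le C2^{-km'} .$$

Hence $\Omega_{n,\infty}(g_j)\le Cn^{1-2m'}$, which gives (iii). ∎

*Proof of Theorem 1.* By lower semicontinuity and compactness, Assumption 1 holds for some $\lambda'>\lambda$. Reserve $n'=\lceil n\lambda/\lambda'\rceil$ observations, and compute $\hat f$ from the others.

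Given $\hat f$, the reserved pairs $(X^{(i)},y^{(i)}-\hat f(X^{(i)}))$ follow model (3) with regression function $g=f^*-\hat f$. By (7) and Lemma 5(ii), we have $\max_j\|g_j\|_\infty\le n^{-1/4}$ for large $n$. Apply Proposition 1 with $n'$ and $\lambda'$. Add $\int_0^t\hat h_j$ to the $j$th path, and add independent Brownian noise to lower the precision from $n'\lambda'$ to $n\lambda$.

At most $s$ residuals are non-zero. Parts (i) and (iii) of Lemma 5 therefore give (8). Part (i) and the bound $\Omega_{n',J}(g_j)\le C\|g_j\|_2^2$ for $4^J\le n$ give (9). ∎

### 4.6 Proof of Theorem 2

Fix a smooth function $\omega$ supported in $(0,1)$, with $\int\omega=0$ and $\int\omega^2=1$. The functions $\omega_{K,k}(x)=\sqrt K\,\omega(Kx-k+1)$, for $k=1,\dots,K$, are orthonormal and have disjoint supports. For a constant $c_\omega>0$,

$$\max_k|\theta_k|\le c_\omega K^{-m-1/2}\quad\Longrightarrow\quad\sum_k\theta_k\omega_{K,k}\in\mathcal H. \tag{17}$$

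For part (a), we rescale so that $\sigma=1$, which only changes $c_\omega$. If the conclusion fails, then one of the following three cases holds along a subsequence, for some $c>0$. In each case we find a bounded decision problem that separates regression from the split experiment for some $\lambda<1$.

**Case 1: $s\,n^{1-2m}\ge c$.** We use empty design cells, in the spirit of Brown and Zhang [8]. Put $K=64n$ and $d=sK$. For independent fair signs $\theta_{jk}$, let

$$f^*(x)=\frac\kappa{\sqrt{nd}}\sum_{j\le s}\sum_{k\le K}\theta_{jk}\,\omega_{K,k}(x_j).$$

By (17), this lies in $\mathcal F_0(s)$ for a small constant $\kappa\in(0,1]$. The task is to choose $\hat\theta\in\{\pm1\}^d$, with gain $\sin(\langle\theta,\hat\theta\rangle/\sqrt d)$.

In the split experiment with $\lambda=1/2$, take the signs of the observed coefficients. Then $\langle\theta,\hat\theta\rangle/\sqrt d$ converges in law to $N(\kappa/\sqrt\pi,1)$. The expected gain tends to $e^{-1/2}\sin(\kappa/\sqrt\pi)\ge\kappa/4$.

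In regression, only $d_0\le sn=d/64$ of the cells $(j,k)$ contain a design point. Let $T$ be their contribution to $\langle\theta,\hat\theta\rangle/\sqrt d$. Given the data and the signs in these cells, the remaining signs are still independent and fair. The expected gain is therefore $\mathbb EU$, where

$$U=\sin(T)\cos(d^{-1/2})^{d-d_0}.$$

Consider the reference law under which the responses are pure noise. Under it, $T$ is conditionally a Rademacher sum with variance at most $1/64$, so

$$\mathbb E_0e^{tU}=\mathbb E_0\cosh(tU)\le\mathbb E_0\cosh(tT)\le e^{t^2/128}.$$

The true joint law has divergence $n\|f^*\|_2^2/2=\kappa^2/2$ from the reference law. The variational formula for divergence gives $t\,\mathbb EU\le\kappa^2/2+t^2/128$. Taking $t=8\kappa$ shows that every regression procedure has expected gain at most $\kappa/8$.

**Case 2: $s\,n^{-2m/(2m+1)}\ge c$.** Fix a large $A$, and let $K=\lfloor(c_\omega\sqrt n/A)^{2/(2m+1)}\rfloor$. By (17), the class contains a linear model with parameter $\theta\in[-A/\sqrt n,A/\sqrt n]^d$. Here $d=\lfloor\kappa n\rfloor\le sK$ and $\kappa=c'A^{-2/(2m+1)}$, with $c'>0$ independent of $A$. Its feature vectors $x_i\in\mathbb R^d$ satisfy $\mathbb Ex_ix_i^\top=\mathrm{Id}$.

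For estimators in the cube, squared error is bounded by $4A^2\kappa$. In the split experiment, clipping the observed coefficients gives risk at most $\kappa/\lambda$.

In regression, use the product cosine-squared prior on the cube. Its information matrix is $bn\,\mathrm{Id}$, where $b=\pi^2/A^2$. The van Trees inequality [25] bounds the Bayes error matrix below by the inverse of the sum of the model and prior information matrices. Applied conditionally on the design, it gives Bayes risk at least

$$Q:=\mathbb E\operatorname{tr}G^{-1},\qquad G=\sum_{i\le n}x_ix_i^\top+bn\,\mathrm{Id}.$$

We bound $Q$ by a leverage argument, as in Mourtada [20]. For a fresh feature vector $x$, put $u=x^\top G^{-1}x$ and $G_+=G+xx^\top$. Then $\mathbb Eu=Q$ and $x^\top G_+^{-1}x=u/(1+u)$. Jensen's inequality and exchangeability give

$$\frac Q{1+Q}\ \ge\ \mathbb E\frac u{1+u}\ =\ \frac{d-bn\,\mathbb E\operatorname{tr}G_+^{-1}}{n+1}\ \ge\ \frac d{n+1}-bQ .$$

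If the deficiency vanished for every $\lambda<1$, we would have $\limsup Q\le\kappa$. The last display would then force $b\ge\kappa/(1+\kappa)$. This is false for large $A$, since $2/(2m+1)<2$.

**Case 3: $s=o(n)$ and $s\log(p/s)\ge cn$.** Fix a small $\kappa\in(0,c]$, and choose $\rho$ and $\lambda<1$ with

$$2\kappa<\lambda\rho<\rho<e^{2\kappa}-1 .$$

Form $s$ disjoint groups of $M=\lfloor e^{\kappa n/s}\rfloor$ covariates, and note that $M\to\infty$. Draw one index uniformly from each group. Let $f^*$ be $\sqrt{\rho/s}$ times the sum of $\omega(x_j)$ over the chosen indices. For small $\kappa$, this lies in $\mathcal F_0(s)$. The loss is the fraction of indices that are misidentified.

In the split experiment, the active coefficient in each group has standardized mean $\sqrt{n\lambda\rho/s}$. This exceeds $\sqrt{2\log M}$ by at least a fixed factor greater than one. Selecting the largest coefficient in each group therefore has vanishing risk.

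In regression, the mutual information between the indices and the data is at most $\frac n2\log(1+\rho)$, because $\mathbb Ey^2=1+\rho$. By independence of the indices and Fano's inequality, risk $\epsilon$ requires information at least

$$s\big((1-\epsilon)\log M-\log2\big)=(1-\epsilon-o(1))\,\kappa n .$$

Since $\frac12\log(1+\rho)<\kappa$, the risk stays bounded away from zero. This proves (a).

**Proof of (b).** Compare $f^*=0$ with $f^*=n^{-1/2}\omega(x_1)$. The Hellinger affinity between $\nu$ and its shift by $a$ is at least $1-\mathcal I(\nu)a^2/8$. The two regression laws thus have affinity at least $(1-\mathcal I(\nu)/(8n))^n$, which tends to $e^{-\mathcal I(\nu)/8}$. In the split experiment the affinity is $e^{-\lambda/8}$, which is strictly smaller. Kernels cannot decrease affinity, and affinity is uniformly continuous in total variation. The deficiency therefore stays bounded away from zero. ∎

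## 5 Discussion

The lower bound of [22] suggests that sparse additive regression behaves like a collection of univariate problems. We have shown that the sample can be converted into such a collection, with independent Gaussian noise and nearly full Fisher information. Under condition (7), and for smoothness at least $(1+\sqrt5)/4$, the conversion works throughout the range in which that lower bound tends to zero. Under Gaussian noise it fails outside that range. For rougher components, the only further obstruction occurs at scales finer than $n^{-1/2}$, at sparsity of order $n^{2m-1}$.

Several questions remain. Condition (7) is needed to make the cubic term in (14) negligible, and we do not know whether it can be removed. Symmetry of the noise lets us cancel the quadratic term without losing information, and the best precision for asymmetric noise is open. The construction also relies on independent covariates with known marginals. For dependent covariates, the natural target is the correlated white noise model of [18], and it would be interesting to know whether it too can be simulated up to the limit of consistency.
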